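# Extended Barzilai–Borwein Method with a Common Retard: Almost-Everywhere Q-superlinear Convergence on Quadratics and the Memory It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Narushima, Wakamatsu and Yabe proved that the extended Barzilai–Borwein method converges Q-superlinearly on a strictly convex quadratic function, provided that its normalized steps converge. We show that no infinite run satisfies this proviso, and we replace it by a rule for choosing the retards. Suppose that the Hessian has $N\ge2$ distinct eigenvalues and that all Rayleigh quotients in a step size share one retard of at least one iteration. Our rule needs $N$ and one sufficiently large parameter, but no eigenvalues. From almost every starting point it gives Q-order at least $1+1/(130N^2)$, and after a finite start-up its retards are at most $250N^2$. Conversely, for almost every starting point, any choice of bounded common retards that gives Q-superlinear convergence uses infinitely many retards of length at least $N^2/11$. For $N\ge3$ its Q-order is at most $1+9/N^2$. We also prove the convergence result for functions with a Lipschitz Hessian, locally in a cone around almost every direction at a nondegenerate minimizer. All results are in exact arithmetic.

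**Key words:** *Barzilai–Borwein method, gradient method with retards, Q-superlinear convergence, Q-order*

**Mathematics Subject Classification:** *90C20, 90C30, 65K05*

## 1 Introduction

We study the unconstrained problem
$$\min\ f(x),\qquad x\in\mathbf R^n,\tag{1.1}$$
for a smooth function $f$ with gradient $g$, and the iteration
$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=g(x_k).\tag{1.2}$$
Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Barzilai and Borwein [1] introduced the choice $\alpha_k=s_{k-1}^Ty_{k-1}/s_{k-1}^Ts_{k-1}$. Most of its theory concerns
$$\min\ f(x)=\tfrac12x^TAx-b^Tx\tag{1.3}$$
with $A$ symmetric positive definite. For this problem, Raydan [13] proved global convergence, and Dai and Liao [4] proved an R-linear rate.

Friedlander, Martínez, Molina and Raydan [6] allowed $\alpha_k$ to be a weighted Rayleigh quotient of an older gradient. The extended Barzilai–Borwein (EBB) method of Narushima, Wakamatsu and Yabe [12] takes convex combinations of such quotients. They proved that it converges globally, and they studied its rate for
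$$\alpha_k=\sum_{u=1}^{\ell}\phi_u\frac{s_{\nu_u(k)}^TA^{r_u+1}s_{\nu_u(k)}}{s_{\nu_u(k)}^TA^{r_u}s_{\nu_u(k)}},\qquad \max\{0,k-m\}\le\nu_u(k)\le k-1.\tag{1.4}$$
Here the weights $\phi_u\ge0$ sum to one and the $r_u$ are integers. Their Theorem 2.4, which extends Theorem 3.1 of [6], gives Q-superlinear convergence *if $s_k/\|s_k\|$ converges*.

Later work has sharpened the R-rates. Yang and Yuan [15] showed that the worst-case root factor of the Barzilai–Borwein method is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$. Gu [9] found open sets of R-superlinear convergence in dimension three. Li, Jiang and Hong [10] found open sets of problems on which it fails in every dimension $n\ge4$. For cyclic steepest descent, Gu [7] proved doubly exponential convergence from almost every starting point when the number of distinct eigenvalues is less than twice the cycle length. Exceptional starting points are given in [11], and related results for Ritz step sizes in [8].

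These R-type bounds allow individual steps that make no progress, whereas Q-superlinear convergence constrains every step. The closest Q-type result known to us is that of Dai and Yuan [5], whose alternate minimization method is Q-superlinear in two dimensions.

In this paper we obtain Q-superlinear convergence of (1.4) in every dimension, with no hypothesis on the directions of the steps. Let $N\ge2$ be the number of distinct eigenvalues of $A$, and fix any $\ell$, $\phi_u$ and $r_u$. We say that the retards are *common* if $\nu_1(k)=\dots=\nu_\ell(k)=:\nu(k)$, which is automatic for $\ell=1$. We call
$$m_\infty=\limsup_{k\to\infty}\,(k-\nu(k))$$
the *eventual memory*. A sequence $x_k\to x_*$ has *Q-order at least $\theta$* if $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^\theta)$. Our results for (1.3) are the following.

- For almost every $x_0$, an explicit choice of common retards, with one parameter taken large enough, gives Q-order at least $1+1/(130N^2)$ and $m_\infty\le250N^2$ (Theorem 2.5).
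- The hypothesis of [12, Theorem 2.4] holds for no infinite run of (1.4) (Proposition 2.8).
- For almost every $x_0$, Q-superlinear convergence with bounded common retards requires $m_\infty\ge N^2/11$. For $N\ge3$ its Q-order is at most $1+9/N^2$ (Theorem 2.9).

Thus, for bounded common retards, both the eventual memory and the excess of the Q-order over one are optimal up to absolute factors.

We follow the logarithms of the spectral components of the gradient, an idea used by Dai and Fletcher [2] in a simplified model. We keep these logarithms apart by feedback, so that the terms omitted in such a model stay bounded.

Section 2 presents the algorithm and proves the three results. Section 3 treats general functions, and Section 4 records the limitations.

## 2 Scheduled EBB Method for Quadratic Functions

Let $\lambda_1<\dots<\lambda_N$, $N\ge2$, be the distinct eigenvalues of $A$, and let $P_j$ be the corresponding spectral projections. We fix a first value $\alpha_0>0$ that is not an eigenvalue. After step $k$ we can compute
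$$a_k=\sum_{u=1}^{\ell}\phi_u\frac{s_k^TA^{r_u+1}s_k}{s_k^TA^{r_u}s_k},\qquad \sigma_k=\frac{\|y_k-a_ks_k\|}{\|s_k\|}.\tag{2.1}$$
With common retards, (1.4) reads $\alpha_k=a_{\nu(k)}$, where $0\le\nu(k)<k$. Define
$$X_k=-\log\|g_k\|,\qquad z_j(k)=-\log\|P_jg_k\|,\qquad J_j(\alpha)=-\log\Big|1-\frac{\lambda_j}{\alpha}\Big|.$$
We call $z_j(k)$ the *level* of the index $j$. An index $j(k)$ of smallest level *leads* at time $k$. The *gap* $\Delta_k\ge0$ is the difference between the two smallest levels. We have
$$z_j(k+1)=z_j(k)+J_j(\alpha_k),\tag{2.2}$$
$$X_k\le z_{j(k)}(k)\le X_k+\tfrac12\log N.\tag{2.3}$$

The idea of the algorithm is as follows. A quotient recorded while $j$ leads with gap $\Delta$ raises $z_j$ by about $2\Delta$ when it is used, and it moves the other levels very little. We keep the levels in a queue with one wide gap, and we pass this gap from index to index. The leader crosses the wide gap in small steps. In doing so it records quotients of many different accuracies, which serve for its later moves.

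To describe the queue, let $h>0$ be a parameter. For $i\in\mathbf Z$ put
$$T=N(N-1),\qquad L=70N,\qquad h_i=2^{i/(2T)}h.$$
Call $i$ *wide* if $N-1$ divides $i$, and *narrow* otherwise. Set
$$w_i=\begin{cases}Lh_i&(i\text{ wide}),\\12h_i&(i\text{ narrow}),\end{cases}\qquad q_i=\sum_{i'<i}w_{i'}.$$
The *label* $[i]\in\{1,\dots,N\}$ is defined by $[i]\equiv i\pmod N$. Since $N$ and $N-1$ are coprime, any $T$ consecutive integers contain exactly one wide integer of each label. Summing over blocks of $N-1$ consecutive integers gives
$$q_i\ge\frac{Lh_i}{2^{1/(2N)}-1}\ge5Lh_i,\qquad q_{i+1}\le\frac{82Nh_i}{1-2^{-1/(2N)}}\le260N^2h_i.\tag{2.4}$$

A *cycle* through a list of recorded quotients takes one step (1.2) with each member as $\alpha_k$. If the list has even length, its first member is used twice, so every cycle has odd length. The *polynomial* of a cycle is $\prod(1-\lambda/\alpha_k)$, taken over its steps. Its *first index* is the index $k$ of its first step. Finally, put $I(\nu)=[a_\nu-2\sigma_\nu,\,a_\nu+2\sigma_\nu]$.

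**Algorithm SEBB.**

**Step 0.** Given $x_0,\alpha_0,N$ and $h$, take the step $k=0$. Set $\mathcal L=\{0\}$ and $\eta=1$.

**Step 1 (isolating the eigenvalues).** Repeat the cycle through $\{a_\nu:\nu\in\mathcal L\}$ until the first index $k$ of the cycle just completed satisfies $\sigma_k\le\eta$. Remove from $\mathcal L$ every $\nu$ such that $I(\nu)$ meets $I(k)$, insert $k$, and halve $\eta$.

If $|\mathcal L|=N$, call the listed intervals $I_1,\dots,I_N$ from left to right and their centres $\mu_1,\dots,\mu_N$. Let $W_j$ be the polynomial of the cycle through $\{\mu_{j'}:j'\ne j\}$. If in addition
$$2\max_{I_{j'}}|W_j|\le\min_{I_j}|W_j|\qquad\text{for all }j'\ne j,\tag{2.5}$$
go to Step 2. In all other cases repeat Step 1.

**Step 2 (initial tables).** For $j=1,\dots,N$, do the following. Repeat the cycle through $\{\mu_{j'}:j'\neq j\}$ until its first index $k$ satisfies $\sigma_k\le e^{-2000Nh}$ and $a_k\in I_j$. Put $k_j=k$ and $\hat J_j(\alpha)=-\log|1-a_{k_j}/\alpha|$. Let $\mathcal T_j$ consist of the first indices $\nu$ of these cycles for which
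$$d_\nu:=\hat J_j(a_\nu)\in[h,2000Nh].$$

**Step 3 (forming the queue).** Define
$$\hat z_j(k)=X_{k_j}+\sum_{k'=k_j}^{k-1}\hat J_j(\alpha_{k'}).$$
Let $c$ be the current value of $\max_j\hat z_j(k)$, and put $p_i=c+q_i$. For $j=1,\dots,N$, while $\hat z_j(k)<p_j-2h$, take a step with the $\nu(k)\in\mathcal T_j$ whose $d_\nu$ is closest to $3h$. Set $i=1$.

**Step 4 (stage $i$).** Let $\mathcal C_i$ consist of the steps $\nu$ of those stages $i-N,i-2N,\dots,i-8T$ that have positive index, with $d_\nu:=-2\log\sigma_\nu$. If $i\le8T$, add $\mathcal T_{[i]}$ to $\mathcal C_i$. A *step with target $t$* uses a $\nu(k)\in\mathcal C_i$ that minimizes $|d_\nu-t|$.

- **Step 4.1.** While $X_k<p_{i+1}-10h_i$, take a step with target $3h_i$ (a *creeping step*).
- **Step 4.2.** Take one step with target $p_{i+N}-X_k$ (the *leap*). Increase $i$ by one and repeat Step 4.

Every step with $k\ge1$, including those of the start-up Steps 1–3, has the form $\alpha_k=a_{\nu(k)}$ with $\nu(k)<k$. Step 1 is a polynomially filtered power iteration, in the spirit of Leja points [14].

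### 2.1 Basic Estimates

**Lemma 2.1.** *There is a constant $C$, depending only on the eigenvalues and on the $\phi_u$ and $r_u$, such that the following hold whenever all levels are finite.*

(a) *Some eigenvalue lies within $\sigma_k$ of $a_k$. Moreover,*
$$|a_k-\lambda_{j(k)}|\le Ce^{-2\Delta_k},\qquad |\log\sigma_k+\Delta_k|\le C.$$

(b) *If the levels at time $k$ are pairwise at least $C$ apart, then $|J_{j(k)}(a_k)-2\Delta_k|\le C$.*

(c) *If $J_j(\alpha)\ge C$, then $\alpha\ge\lambda_1/2$ and $|J_{j'}(\alpha)|\le C$ for all $j'\ne j$.*

*Proof.* Put $\varepsilon_j=\exp(-2z_j(k)+2z_{j(k)}(k))$. The two largest of these numbers are $1$ and $e^{-2\Delta_k}$. Since $s_k$ is parallel to $g_k$ and $y_k=As_k$,
$$a_k=\sum_j\lambda_j\beta_j\varepsilon_j,\qquad \beta_j=\sum_u\frac{\phi_u\lambda_j^{r_u}}{\sum_{j'}\lambda_{j'}^{r_u}\varepsilon_{j'}},\qquad \sigma_k^2=\frac{\sum_j(\lambda_j-a_k)^2\varepsilon_j}{\sum_j\varepsilon_j}.\tag{2.6}$$
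The $\beta_j$ lie between two positive constants, and $\sum_j\beta_j\varepsilon_j=1$. Hence
$$a_k-\lambda_{j(k)}=\sum_{j\ne j(k)}(\lambda_j-\lambda_{j(k)})\beta_j\varepsilon_j=O(e^{-2\Delta_k}).$$
If the levels are far enough apart, the term with the largest $\varepsilon_j$ is, in modulus, at least twice the sum of the others. This gives (b).

The formula for $\sigma_k^2$ shows that some eigenvalue lies within $\sigma_k$ of $a_k$, and that $\sigma_k^2=O(e^{-2\Delta_k})$. Of the two eigenvalues with the smallest levels, one is at distance at least $\frac12\min_j(\lambda_{j+1}-\lambda_j)$ from $a_k$. This gives the matching lower bound on $\sigma_k^2$ and completes (a).

Finally, (c) holds because $\alpha\to\lambda_j$ as $J_j(\alpha)\to\infty$. □

We call $x_0$ *regular* if the following two conditions hold for every choice of common retards.

1. All levels are finite, and no $a_k$ is an eigenvalue.
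2. For every list of indices $\nu$ of odd length, repetitions allowed, the $N$ sums $\sum_\nu J_j(a_\nu)$, $j=1,\dots,N$, are distinct.

Regularity depends only on the direction of $x_0-x_*$.

**Lemma 2.2.** *Almost every $x_0\in\mathbf R^n$ is regular.*

*Proof.* Almost every $x_0$ has $P_jg_0\ne0$ for all $j$. There are countably many finite sequences of retards, and for each of them the $a_k$ are rational functions of $x_0$. It therefore suffices to show that neither
$$a_k=\lambda_j\qquad\text{nor}\qquad\prod_\nu(a_\nu-\lambda_j)^2=\prod_\nu(a_\nu-\lambda_{j'})^2\quad(j'\ne j)$$
is an identity in $x_0$.

Take $g_0$ with exactly the two components $j$ and $j'$ nonzero. By induction, every $a_k$ lies strictly between $\lambda_j$ and $\lambda_{j'}$, and both components stay nonzero. This excludes the first identity.

Put $\xi_k=z_j(k)-z_{j'}(k)$. By (2.6), $J_j(a_k)-J_{j'}(a_k)=-2\xi_k+O(1)$, uniformly in $\xi_0$. Therefore
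$$\xi_1=\xi_0+O(1),\qquad \xi_{k+1}=\xi_k-2\xi_{\nu(k)}+O(1).$$
For each fixed $k$, it follows that $\xi_k=n_k\xi_0+O(1)$ with an odd integer $n_k$. Hence
$$\sum_\nu\big(J_j(a_\nu)-J_{j'}(a_\nu)\big)=-2\xi_0\sum_\nu n_\nu+O(1).$$
A sum of an odd number of odd integers is nonzero, so this expression is unbounded in $\xi_0$. This excludes the second identity. □

### 2.2 Q-superlinear Convergence

We first analyse the start-up. The last sentence of the next lemma is needed only in Section 3.

**Lemma 2.3.** *Let $x_0$ be regular. For all sufficiently large $h$, Steps 1–3 end after finitely many iterations. At that time, for every $j$:*

(i) *$|z_j(k)-p_j|<3h$;*

(ii) *$|J_j(a_\nu)-d_\nu|<1$ for all $\nu\in\mathcal T_j$;*

(iii) *every $t\in[2h,1600Nh]$ satisfies $|d_\nu-t|<h/3$ for some $\nu\in\mathcal T_j$.*

*One threshold for $h$ works even if every comparison in Steps 1–3 whose two sides are equal is decided arbitrarily.*

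*Proof.* We allow arbitrary decisions at equalities throughout.

*Step 1.* The listed intervals have disjoint interiors, and each interior contains an eigenvalue by Lemma 2.1(a). Hence $|\mathcal L|\le N$. When a fixed cycle is repeated, regularity implies that one level grows strictly more slowly than all the others. So $\Delta_k\to\infty$ and $\sigma_k\to0$ along the first indices, and each pass through Step 1 is finite.

Suppose that there are infinitely many passes. Let $\mathcal R$ be the set of indices that lead at infinitely many of the inserted times. Since $\eta\to0$, every late inserted interval is a small interval around some $\lambda_j$ with $j\in\mathcal R$. It is removed exactly when the next interval around the same eigenvalue is inserted. Thus, for each $j\in\mathcal R$, the list eventually has a member whose interval shrinks to $\lambda_j$. All its other quotients belong to a fixed finite set, which contains no eigenvalue.

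If some $j'$ were outside $\mathcal R$, every late cycle would increase $z_j-z_{j'}$ by at least one for all $j\in\mathcal R$. Then no $j\in\mathcal R$ could lead at a late first index, a contradiction. Hence $\mathcal R=\{1,\dots,N\}$, and the $N$ intervals shrink to the $N$ eigenvalues. The left side of (2.5) then tends to zero while the right side has a positive limit. So Step 1 ends after all.

The possible runs of Step 1 form a finitely branching tree with no infinite branch. By König's lemma there are finitely many of them, and they do not depend on $h$. Fix one. In the rest of the proof, implied constants are independent of $h$.

*Step 2.* In the loop for $j$, consider $D=\min_{j'\ne j}z_{j'}-z_j$ along the first indices. By (2.5), each cycle increases $D$ by at least $\log2$ and by at most $O(1)$. The initial value of $D$ is bounded above by $O(1)$. This is clear for $j=1$, and for $j>1$ it holds because $j-1$ was leading one cycle earlier.

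The interval $I_j$ contains $\lambda_j$ in its interior and contains no other eigenvalue. By Lemma 2.1(a), for large $h$ the loop therefore ends with $j$ leading and
$$D=2000Nh+O(1),\qquad a_{k_j}-\lambda_j=O(e^{-4000Nh}).$$
Each step changes every level by $O(1)$. By induction on $j$, Step 2 thus takes $O(h)$ iterations, and the levels stay within $O(h)$ of one another.

The estimate for $a_{k_j}$ gives
$$\hat J_j(\alpha)=J_j(\alpha)+O(e^{-2000Nh})\tag{2.7}$$
for every $\alpha\in[\lambda_1,\lambda_N]$ with $\min\{J_j(\alpha),\hat J_j(\alpha)\}\le2000Nh$. This proves (ii).

Within the loop for $j$, regularity shows that the difference of any two levels is an affine function of the cycle number with a fixed nonzero slope. So the levels are pairwise at least $C$ apart at all but $O(1)$ first indices. Given $t\in[2h,1600Nh]$, we can therefore find such a first index $\nu$ with $2D=t+O(1)$. Lemma 2.1(b) and (2.7) give $d_\nu=t+O(1)$, which proves (iii).

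*Step 3.* A step in the loop for $j$ raises $\hat z_j$ by an amount between $8h/3$ and $10h/3$. By Lemma 2.1(c) and (2.7), it changes the other $\hat z_{j'}$ by $O(1)$. On entry we have $5Lh\le p_j-\hat z_j=O(h)$ for every $j$. Hence Step 3 takes $O(1)$ iterations and ends with
$$-2h-O(1)\le\hat z_j-p_j\le\tfrac43h+O(1).$$
Estimate (2.7) applies to each of the $O(h)$ steps taken since time $k_j$. Together with (2.2) and (2.3), it gives $\hat z_j=z_j+O(1)$. This proves (i). □

The next lemma shows that the queue sustains itself.

**Lemma 2.4.** *There is a number $h_*$, depending only on $C$ and $N$, with the following property. Suppose that $h\ge h_*$ and that* (i)–(iii) *hold when Step 4 is first entered. Then every wide stage has at most $27N$ steps, and every narrow stage has at most $4$. Moreover, every step $k$ of stage $i$ satisfies*
$$p_i-5h_i\le X_k\le p_{i+1},\qquad X_{k+1}\ge X_k+2h_i.\tag{2.8}$$

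*Proof.* In this proof $O(1)$ denotes a quantity bounded in terms of $C$ and $N$ only. We take $h_*\ge100C$ so large that every such quantity is at most $h/100$ in modulus. For use in Section 3, we allow an additional error of at most one in (2.2) and in the logarithmic estimates of Lemma 2.1(a) and (b).

We prove the assertions by induction on $i$, together with the following three claims.

- **(A)** At each step of stage $i$, the index $[i]$ leads and the levels are pairwise at least $2.3h_i$ apart.
- **(B)** The leap of stage $i$ puts $z_{[i]}$ within $4.1h_i$ of $p_{i+N}$.
- **(C)** If $i$ is wide, every $t\in[30h_i,\,2(L-10)h_i]$ is within $4h_i$ of $d_\nu$ for some step $\nu$ of stage $i$.

Assume all of this for the stages before $i$.

*The available quotients.* By (A), Lemma 2.1 and (ii), every $\nu\in\mathcal C_i$ satisfies
$$d_\nu\ge h,\qquad J_{[i]}(a_\nu)=d_\nu+O(1),\qquad J_j(a_\nu)=O(1)\quad(j\ne[i]).\tag{2.9}$$
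We claim that also
$$\min_{\nu\in\mathcal C_i}|d_\nu-3h_i|\le0.36h_i,\tag{2.10}$$
$$\min_{\nu\in\mathcal C_i}|d_\nu-t|\le4h_i\qquad\text{for }Lh_i\le t\le(98N-15)h_i.\tag{2.11}$$
If $i\le8T$, then $h\le h_i\le16h$, and both bounds follow from (iii).

Let $i>8T$. There is a wide stage $i'\in[i-8T,i-7T)$ with label $[i]$, and $h_i/16\le h_{i'}\le2^{-7/2}h_i$. Claim (C) for $i'$ applies to $t=3h_i$ and gives (2.10), since $4\cdot2^{-7/2}<0.36$. There is also a wide stage $i''\in[i-T,i)$ with label $[i]$, and $h_i/\sqrt2\le h_{i''}\le h_i$. Claim (C) for $i''$ gives (2.11), since $\sqrt2(70N-10)\ge98N-15$.

*The waiting levels.* Let $i\le i'<i+N$. The level $z_{[i']}$ was placed within $4.1h_i$ of $p_{i'}$, either by the leap of stage $i'-N$ or, if $i'\le N$, by Step 3. It then waits through fewer than $N$ stages and moves by $O(1)$ at each step. Hence stage $i$ begins with $|z_{[i]}-p_i|\le4.2h_i$. During its first $27N$ steps we also have
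$$|z_{[i']}(k)-p_{i'}|\le4.2h_i\qquad(i<i'<i+N).\tag{2.12}$$

*The creeping steps.* By (2.9) and (2.10), each creeping step raises $z_{[i]}$ by an amount in $[2.6h_i,3.4h_i]$. We claim that
$$z_{[i]}(k)\le p_{i+1}-6.5h_i\tag{2.13}$$
at each of the first $27N$ steps of the stage. This holds initially because $w_i\ge12h_i$. Whenever it holds, (2.12) gives (A) at that step, and so $X_k=z_{[i]}(k)+O(1)$. A creeping step is taken only if $X_k<p_{i+1}-10h_i$, so it preserves (2.13).

After $s$ creeping steps we have $X_k\ge p_i+(2.6s-4.5)h_i$. The stage therefore has at most
$$\Big\lceil\frac{w_i/h_i-5.5}{2.6}\Big\rceil+1$$
steps. This number is $4$ for narrow $i$, and it is less than $L/2.6<27N$ for wide $i$. So (2.12), (2.13), (A) and the first part of (2.8) hold throughout the stage.

*The leap.* At the leap, $0\le p_{i+1}-X_k\le10h_i$. Exactly one of $i+1,\dots,i+N-1$ is wide, and $h_{i+N-1}=2^{1/(2N)}h_i\le1.19h_i$. The target therefore satisfies
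$$Lh_i\le p_{i+N}-X_k\le1.19(82N-24)h_i+10h_i\le(98N-15)h_i.$$
Now (2.9) and (2.11) give (B).

Every step of the stage raises the leading level by at least $2.6h_i$. The other levels exceed it by at least $2.3h_i$ before the step, and they move by $O(1)$. This gives the second part of (2.8).

*The recorded quotients.* Let $i$ be wide. Along the stage, $d_k=2\Delta_k+O(1)$. The gap is at least $(L-8.4)h_i$ at the first step and at most $14.2h_i$ at the leap. Between consecutive steps it changes by at most $3.4h_i+O(1)$. Thus $d_k$ passes from a value at least $2(L-10)h_i$ to a value at most $30h_i$, by changes of at most $8h_i$. This proves (C) and completes the induction. □

We can now prove the main theorem.

**Theorem 2.5.** *Let $A$ have $N\ge2$ distinct eigenvalues. Fix any $\ell,\phi_u,r_u$ as in* (1.4) *and any $\alpha_0>0$ that is not an eigenvalue. For every regular $x_0$, and hence for almost every $x_0$, there is a number $\bar h$ such that the following hold for all $h\ge\bar h$.*

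(a) *Algorithm SEBB generates an infinite sequence that converges to the minimizer $x_*$ of* (1.3)*, and*
$$\|x_{k+1}-x_*\|=O\big(\|x_k-x_*\|^{1+1/(130N^2)}\big).$$
*In particular, the convergence is Q-superlinear.*

(b) *For all sufficiently large $k$, we have $1\le k-\nu(k)\le250N^2$. In particular, the sequence is a run of* (1.4) *for some finite $m$.*

*Proof.* Choose $\bar h$ so that Lemmas 2.3 and 2.4 apply. By (2.8), $X_k\to\infty$. By (2.4) and (2.8), every step $k$ of stage $i$ satisfies
$$X_{k+1}-X_k\ge2h_i\ge\frac{q_{i+1}}{130N^2}\ge\frac{X_k-c}{130N^2}.$$
Since $\lambda_1\|x_k-x_*\|\le\|g_k\|\le\lambda_N\|x_k-x_*\|$, this proves (a).

Any $T$ consecutive stages consist of $N$ wide stages and $N(N-2)$ narrow ones. They contain at most $31N^2-8N$ steps. In a stage $i>8T$, the index $\nu(k)$ belongs to one of the preceding $8T$ stages. Hence
$$k-\nu(k)\le8(31N^2-8N)+27N\le250N^2,$$
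which proves (b). □

**Remark 2.6.** The threshold $\bar h$ need not be known. The last proof uses only (2.8) and the bounds on the lengths of the stages, and these can be checked during the run. For regular $x_0$ and any $h$, Steps 1–3 end unless a table is empty or some $\hat z_j$ is infinite. If one of these two events occurs or a check fails, restart from $x_0$ with $h$ doubled. There are finitely many restarts, and the final run satisfies (a) and (b).

### 2.3 Necessary Conditions

We now consider arbitrary runs of (1.2) and (1.4), so the retards are bounded and at least one. A run is *infinite* if $g_k\ne0$ for all $k$. An index $j$ is *persistent* if $P_jg_k\ne0$ for all $k$. Every other component is zero from some time on.

**Lemma 2.7.** *An infinite run has at least two persistent indices. If it converges Q-superlinearly, then*
$$\alpha_k-\lambda_{j(k)}\to0,\qquad\Delta_k\to\infty,\qquad J_j(\alpha_k)=O(1)\quad(j\ne j(k))\tag{2.14}$$
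*as $k\to\infty$, and every persistent index leads infinitely often.*

*Proof.* If only one index were persistent, $\alpha_k$ would equal its eigenvalue for large $k$, and the run would terminate.

Q-superlinear convergence means that $X_{k+1}-X_k\to\infty$. By (2.2) and (2.3), this forces $J_{j(k)}(\alpha_k)\to\infty$. The first assertion in (2.14) follows, and so does the third by Lemma 2.1(c). Applying the third assertion to the second smallest level gives $X_{k+1}-X_k\le\Delta_k+O(1)$. Hence $\Delta_k\to\infty$.

A persistent index that led only finitely often would have $z_j(k)=O(k)$. This is impossible, because $z_j(k)\ge X_k$ and $X_k/k\to\infty$. □

**Proposition 2.8.** *For problem* (1.3)*, there is no infinite run of* (1.2) *and* (1.4)*, with common retards or otherwise, along which $s_k/\|s_k\|$ converges.*

*Proof.* Suppose that $s_k/\|s_k\|\to s$. Then $\alpha_k$ tends to the value $\alpha$ obtained by putting $s$ into every quotient in (1.4). Dividing $g_{k+1}=(I-A/\alpha_k)g_k$ by $\|g_k\|$ shows that $\|g_{k+1}\|/\|g_k\|$ has a limit $\rho$, and that $(I-A/\alpha)s=\rho s$.

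Thus $s$ is an eigenvector of $A$. Its eigenvalue must be $\alpha$, so $\rho=0$. This is the conclusion of [12, Theorem 2.4]. But then the convergence is Q-superlinear and $j(k)$ is eventually constant, which contradicts Lemma 2.7. □

So in a Q-superlinear run the gradient must keep visiting all persistent eigenspaces. The next theorem quantifies the memory that this takes.

**Theorem 2.9.** *Let $x_0$ be regular. Consider any run of* (1.2) *and* (1.4) *with common retards that converges Q-superlinearly. Then*
$$m_\infty\ge\max\Big\{N,\ \frac{N(N-7)}4\Big\}\ge\frac{N^2}{11}.\tag{2.15}$$
*If $N\ge3$ and the run has Q-order at least $\theta>1$, then*
$$\theta\le1+\frac2{(N-1)(N-2)}\le1+\frac9{N^2}.\tag{2.16}$$
*The same conclusions hold for such an infinite run from any $x_0$, with $N$ replaced by the number of persistent indices.*

*Proof.* We consider only large times and restrict $A$ to the persistent eigenspaces. So we may assume that all $N$ indices are persistent and that $X_k$ is positive and increasing. Write $m=m_\infty$.

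*Every index leads frequently.* By (2.14) and Lemma 2.1(a), $\alpha_k=a_{\nu(k)}$ approaches both $\lambda_{j(k)}$ and $\lambda_{j(\nu(k))}$. Hence $j(\nu(k))=j(k)$ for large $k$. So an index that leads at time $k$ also led at some time in $[k-m,k-1]$. Since every index leads infinitely often, every index leads at least once in any $m$ consecutive late iterations. In particular, $m\ge N$.

*All levels separate.* Given a late time $k$ and two indices, let $k'\in[k,k+m-1]$ be the first time at which one of them leads. By (2.14), both levels move by $O(1)$ between $k$ and $k'$. At time $k'$ they differ by at least $\Delta_{k'}$. Thus all pairwise distances between levels tend to infinity, and Lemma 2.1(b) gives
$$J_{j(k)}(\alpha_k)=2\Delta_{\nu(k)}+O(1).\tag{2.17}$$

*A record gap.* Since $\Delta_k\to\infty$, there are arbitrarily large times $K$ such that
$$\Gamma:=\Delta_K=\max_{k\le K}\Delta_k,$$
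and $\Gamma\to\infty$ along them. The estimates below concern times within a bounded distance of $K$, and their $O(1)$ terms are independent of $K$. Over such a range, no level decreases by more than $O(1)$. Applying (2.17) at the last time before $k$ at which $j$ led, we obtain
$$z_j(k)\le X_k+2\Gamma+O(1)\qquad(K-2m\le k\le K).\tag{2.18}$$

For $j\ne j(K)$, let $b_j\in[K-m,K-1]$ be the last time before $K$ at which $j$ leads. Then
$$X_K+\Gamma\le z_j(K)=X_{b_j}+2\Delta_{\nu(b_j)}+O(1).$$
Since $X_{b_j}\le X_K$ and $\Delta_{\nu(b_j)}\le\Gamma$, it follows that
$$\Delta_{\nu(b_j)}\ge\Gamma/2-O(1),\qquad X_{b_j}\ge X_K-\Gamma-O(1).\tag{2.19}$$

Arrange the $N-1$ times $\nu(b_j)$ as $t_1<\dots<t_{N-1}$, and put $t_N=K$. The leaders at these $N$ times are distinct. At time $t_i$, the index that will lead at $t_{i+1}$ has level at least $X_{t_i}+\Delta_{t_i}$. So $X_{t_{i+1}}\ge X_{t_i}+\Gamma/2-O(1)$, and summing gives
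$$X_K\ge X_{t_1}+\frac{N-1}2\,\Gamma-O(1).\tag{2.20}$$

*The memory.* Let $t'$ be the time $b_j$ with $\nu(b_j)=t_1$. Then $t'-t_1\le m$. By (2.19) and (2.20),
$$X_{t'}-X_{t_1}\ge\frac{N-3}2\,\Gamma-O(1).$$
By (2.14) and (2.17), each step between $t_1$ and $t'$ raises the sum of the levels by at most $2\Gamma+O(1)$. Using (2.18) at time $t_1$, we get
$$NX_{t'}\le\sum_jz_j(t')\le NX_{t_1}+2N\Gamma+2m\Gamma+O(1).$$
Combine the last two displays, divide by $\Gamma$, and let $K\to\infty$. The result is $N(N-3)/2\le2N+2m$, that is, $m\ge N(N-7)/4$. The last inequality in (2.15) follows by treating $N\le11$ and $N\ge11$ separately.

*The order.* Let $N\ge3$. By (2.18), the $N-1$ nonleading levels at time $K$ lie in an interval of length $\Gamma+O(1)$. Two of them differ by at most $\Gamma/(N-2)+O(1)$. Let $k\in(K,K+m]$ be the first time at which one of these two leads. The other level moves by only $O(1)$ up to time $k+1$, so
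$$X_{k+1}-X_k\le\frac\Gamma{N-2}+O(1).$$
On the other hand, Q-order at least $\theta$ and (2.20) imply
$$X_{k+1}-X_k\ge(\theta-1)X_k-O(1)\ge(\theta-1)\frac{N-1}2\,\Gamma-O(1).$$
Dividing by $\Gamma$ and letting $K\to\infty$ proves (2.16). □

For example, the Barzilai–Borwein method has $m_\infty=1$. None of its infinite runs on (1.3) is Q-superlinear.

## 3 Scheduled EBB Method for General Functions

For problem (1.1) we take $r_u\in\{0,1\}$, as in [12, Section 3]. Then (2.1) becomes
$$a_k=\phi\,\frac{s_k^Ty_k}{s_k^Ts_k}+(1-\phi)\,\frac{y_k^Ty_k}{s_k^Ty_k},\qquad 0\le\phi\le1.\tag{3.1}$$
With this formula, Algorithm SEBB uses one gradient per iteration, no Hessian and no line search.

Theorem 3.3 of [12] gives Q-superlinear convergence for general functions. It assumes that the iterates converge, that unit steps are eventually accepted, and that $s_k/\|s_k\|$ converges. The theorem below makes no assumption on the generated sequence. In exchange, it needs a Lipschitz Hessian and a suitable starting point. Its proof compares the iteration with that for the quadratic model, a device used in [3] for the cyclic Barzilai–Borwein method.

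**Assumption 3.1.**

1. The function $f$ is twice continuously differentiable near a stationary point $x_*$, and its Hessian is Lipschitz continuous there.
2. The matrix $H_*=\nabla^2f(x_*)$ is positive definite and has exactly $N\ge2$ distinct eigenvalues. The number $\alpha_0>0$ is not one of them.

Call a unit vector $v$ *regular* if $x_*+v$ is regular for the quadratic model $\frac12(x-x_*)^TH_*(x-x_*)$. By Lemma 2.2, almost every unit vector is regular.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $v$ be regular. For every sufficiently large $h$ there is $\delta>0$ with the following property. If*
$$0<\|x_0-x_*\|<\delta,\qquad\Big\|\frac{x_0-x_*}{\|x_0-x_*\|}-v\Big\|<\delta,$$
*then Algorithm SEBB with* (3.1) *is well defined and converges to $x_*$ with Q-order at least $1+1/(130N^2)$. Moreover, $m_\infty\le250N^2$.*

*Proof.* Define $\lambda_j$, $P_j$, the levels and $J_j$ from $H_*$. Fix $h\ge h_*$ so large that Lemma 2.3 applies to the quadratic model started at $x_*+v$. Choose a ball $B$ around $x_*$ on which the Hessian is Lipschitz and
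$$\tfrac12\lambda_1\|x-x_*\|\le\|g(x)\|\le2\lambda_N\|x-x_*\|.\tag{3.2}$$

*Step 4.* Suppose that Step 4 is entered at a point of $B$, with (i)–(iii) valid and with $c$ sufficiently large. We show that the induction in Lemma 2.4 goes through.

At a step $k$ of stage $i$, the induction has already located the levels at time $k$ and estimated the numbers $J_j(\alpha_k)$. These estimates give $\alpha_k\ge\lambda_1/2$ and
$$X_k\ge p_i-5h_i,\qquad\Delta_k\le(L+9)h_i,\qquad z_j(k)+J_j(\alpha_k)\le p_{i+N}+5h_i.$$
Using (2.4) and $p_{i+N}-p_i\le168Nh_i$, we obtain
$$X_k\ge c+4Lh_i,\qquad2\Delta_k\le3Lh_i,\qquad z_j(k)+J_j(\alpha_k)\le X_k+3Lh_i.\tag{3.3}$$

If $x_k\in B$, then $\|x_{k+1}-x_*\|\le4e^{-X_k}/\lambda_1$, so $x_{k+1}\in B$ for large $c$. The Lipschitz condition then gives $y_k=(H_*+E_k)s_k$ with $\|E_k\|=O(e^{-X_k})$. Consequently
$$P_jg_{k+1}=(1-\lambda_j/\alpha_k)P_jg_k+O(e^{-2X_k}).$$
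By (3.3), the first term on the right has norm at least $e^{-X_k-3Lh_i}$. The relative error is therefore $O(e^{-c})$.

Likewise, $a_k$ and $\sigma_k$ differ by $O(e^{-X_k})$ from the values that the quadratic model gives for the same vector $g_k$. By Lemma 2.1, the model values of $|a_k-\lambda_{[i]}|$ and $\sigma_k$ are comparable to $e^{-2\Delta_k}$ and $e^{-\Delta_k}$, respectively. By (3.3), the relative errors are again $O(e^{-c})$.

All these implied constants are independent of $k$, $i$ and $c$. For large $c$, therefore, (2.2) and the logarithmic estimates of Lemma 2.1 hold with an additional error of at most one. The proof of Lemma 2.4 allows this error. Its conclusions follow, and the proof of Theorem 2.5 together with (3.2) gives the assertions of the theorem.

*Steps 1–3.* Suppose that no $\delta$ works. Then the assertions fail along a sequence of starting points with
$$\tau=\|x_0-x_*\|\to0,\qquad (x_0-x_*)/\tau\to v.$$
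By a diagonal argument, we may assume that each successive comparison in Steps 1–3 has an eventually constant outcome along this sequence.

The rescaled gradients $g(x_*+\tau\xi)/\tau$ converge to $H_*\xi$, uniformly for bounded $\xi$. By induction on $k$, the quantities
$$(x_k-x_*)/\tau,\qquad a_k,\qquad\sigma_k,\qquad X_k+\log\tau$$
converge to those of the quadratic model started at $x_*+v$ with the same retards. Regularity keeps the limiting gradients nonzero, so these quantities are well defined for small $\tau$.

Every comparison in Steps 1–3 depends continuously on these quantities, with the value $+\infty$ allowed for $d_\nu$. It is unchanged when a constant is added to all the $X_k$. The limiting outcomes therefore describe a run of Steps 1–3 for the quadratic model, in which equalities are decided in some way.

By Lemma 2.3, this run is finite and ends with (i)–(iii). These inequalities are strict, and the interval in (iii) is compact. Hence they also hold for $f$ far enough along the sequence. In addition, $c+\log\tau$ converges, so $c\to\infty$, and the point at which Step 4 is entered tends to $x_*$. The first part of the proof now applies, which is a contradiction. □

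## 4 Concluding Remarks

We have replaced the conditional Q-superlinear convergence theorem of [12] by a rule for the retards that succeeds from almost every starting point of a strictly convex quadratic function. The rule also succeeds locally, around almost every direction, under Assumption 3.1. On quadratics, its eventual memory of order $N^2$ and its Q-order $1+\Theta(N^{-2})$ cannot be improved in order of magnitude by any choice of bounded common retards.

The results describe what this class of step sizes can achieve in exact arithmetic. The tolerances in Step 2 are far below standard machine precision, so we report no numerical experiments and make no claim of practical efficiency. The algorithm takes $N$ as an input. The length of the start-up, and the retards used in it, depend on the problem and on $x_0$.

Theorem 2.9 does not cover step sizes whose quotients have different retards, or rules that also use the quotient of the current gradient. Whether these can be Q-superlinear from almost every starting point with less memory remains open, as does the best constant in front of $N^2$.

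## References

[1] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, *IMA Journal of Numerical Analysis* 8 (1988) 141–148.

[2] Y.H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient methods, *Mathematical Programming* 103 (2005) 541–559.

[3] Y.H. Dai, W.W. Hager, K. Schittkowski and H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, *IMA Journal of Numerical Analysis* 26 (2006) 604–627.

[4] Y.H. Dai and L.Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA Journal of Numerical Analysis* 22 (2002) 1–10.

[5] Y.H. Dai and Y.X. Yuan, Alternate minimization gradient method, *IMA Journal of Numerical Analysis* 23 (2003) 377–393.

[6] A. Friedlander, J.M. Martínez, B. Molina and M. Raydan, Gradient method with retards and generalizations, *SIAM Journal on Numerical Analysis* 36 (1999) 275–289.

[7] R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800, 2026.

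[8] R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705, 2026.

[9] R. Gu, Root-superlinear convergence of the three-dimensional Barzilai–Borwein method and the choice of initial points, arXiv:2612.33496, 2026.

[10] D. Li, X. Jiang and M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.

[11] Y. Li and Q. Wang, Counterexamples to R-superlinear convergence of cyclic steepest descent, arXiv:2610.00939, 2026.

[12] Y. Narushima, T. Wakamatsu and H. Yabe, Extended Barzilai–Borwein method for unconstrained minimization problems, *Pacific Journal of Optimization* 6 (2010) 591–613.

[13] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA Journal of Numerical Analysis* 13 (1993) 321–326.

[14] L. Reichel, The application of Leja points to Richardson iteration and polynomial preconditioning, *Linear Algebra and its Applications* 154–156 (1991) 389–414.

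[15] S. Yang and Y.X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.
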